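# Optimal Soundness for Higher-Order Approximate Relational Refinement Types with Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational refinement types verify differential privacy by adding up the costs of a program's noisy operations. The soundness theorem of the type system HOARe² turns a total cost $(\epsilon,\delta)$ into $(\epsilon,\delta)$-differential privacy. This can greatly understate what a typing derivation establishes.

We determine the strongest guarantee that follows from a privacy type, for programs whose private operations are dominated by shifts of one fixed even log-concave noise distribution. With Laplace noise, this covers the Laplace mechanism and the exponential mechanism with finite range. We let the index $\epsilon$ be a function of one real parameter, which the typing rules still only add and compare. Each index determines a non-adaptive sequence of noise additions. We prove that a well-typed program is at least as private as this sequence, up to the failure probability $\delta$. The program may be higher-order, recurse without bound, and choose its costs adaptively. For every index, the bound is the exact worst case over well-typed programs. Soundness and tightness also hold for discrete Laplace noise.

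## 1 Introduction

A private algorithm is usually assembled from many small noisy steps, and its guarantee comes from a composition theorem. A verification tool has to choose which theorem to build in. Adding the costs of the steps gives simple proof obligations, and it remains valid when earlier outputs decide what later steps cost. Unfortunately, it charges $k$ steps of cost $\eta$ a total of $k\eta$, although for small $\eta$ the loss is typically of order $\sqrt{k}\,\eta$.

The type system HOARe² of Barthe, Gaboardi, Gallego Arias, Hsu, Roth and Strub (2015) makes this choice. Its probability monad carries two real indices, which the rule for sequencing adds. Its main theorem says that typing is sound, so that a program of type
$$\{x::\tau\mid\Phi\}\to \mathfrak M_{\epsilon,\delta}[\{y::b\mid y_\triangleleft=y_\triangleright\}]$$
is $(\epsilon,\delta)$-differentially private for the adjacency relation $\Phi$.

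Later systems obtain square-root bounds from advanced composition or from Rényi divergences. These bounds are still not exact. Exact composition is understood when the costs are fixed in advance (Kairouz et al. 2015; Dong et al. 2022). However, the costs in a dependently typed program can vary from one execution path to another. Composing exactly along each path is then unsound in general, even for the Laplace mechanism (Regehr et al. 2026; Tran et al. 2026).

We show that, for log-concave noise, additive rules can carry an exact guarantee. The change to the type system is small: a step of cost $c$ is charged $(c-t)_+$, where $t$ is a parameter. Most of the work lies in a finer interpretation of the monad.

**Contributions.** Fix an even log-concave noise density. We call a function of $t$ a *budget*.

- We prove a stronger soundness theorem (§3), for a calculus with continuous sampling and unrestricted probabilistic recursion. Each budget that is finite somewhere has an explicit *canonical sequence* $a_1\ge a_2\ge\cdots$. A program typed with that budget is, up to $\delta$, at least as private as a release of independent noisy values with sensitivities $a_1,a_2,\dots$.
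- We apply the theorem to derivations with the real indices and the primitives of HOARe² (§4), after repairing two of its rules. The index $(\epsilon,0)$ yields the whole privacy curve of one Laplace mechanism of cost $\epsilon$. Suppose also that each call costs at most $\eta$, and that the side conditions do not rely on monadic types. Then we obtain the curve of $\lfloor\epsilon/\eta\rfloor$ Laplace mechanisms of cost $\eta$, plus one for the remainder. For $\epsilon=10$ and $\eta=10^{-3}$ this gives $(0.54,10^{-6})$-privacy, where the original theorem gives $(10,0)$.
- We prove that the conclusion is optimal for every index (§5). When the canonical sequence has finitely many nonzero terms, it characterizes exactly the pairs of probability distributions that well-typed programs can produce.
- We treat private counters, adaptive analysts, approximate equilibria and discrete Laplace noise (§6).

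Optimality here concerns what follows from a type. A particular program may be more private than its types show. Related work is discussed in §7, and open questions in §8.

## 2 Budgets, informally

A relational refinement $\{x::T\mid\phi\}$ describes a pair of values $x_\triangleleft,x_\triangleright$, one from each of two runs. We abbreviate $\{y::b\mid y_\triangleleft=y_\triangleright\}$ by $\mathsf{Eq}_b$. Adding unit-scale noise to $x$ produces a result of type $\mathsf{Eq}_{\mathbb R}$ at cost $|x_\triangleleft-x_\triangleright|$.

For a finite sequence $c=(c_1,\dots,c_n)$ of nonnegative costs, put
$$\langle c\rangle(t)=\sum_i (c_i-t)_+\qquad(t\ge0).$$
HOARe² tracks the single value $\langle c\rangle(0)$. We track the function, and say that $c$ *fits* a budget $B$ if $\langle c\rangle\le B$ pointwise. Concatenating two sequences adds their functions, so the type of bind keeps its shape:
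$$\mathfrak M_{B,\delta}[T]\to(T\to\mathfrak M_{B',\delta'}[U])\to\mathfrak M_{B+B',\,\delta+\delta'}[U].$$

Here are three budgets and their canonical sequences, with trailing zeros omitted.

| Budget $B(t)$ | Sequences that fit | Canonical sequence |
|---|---|---|
| $\epsilon$ | total at most $\epsilon$ | $(\epsilon)$ |
| $\epsilon\,(1-t/\eta)_+$ | total at most $\epsilon$, each cost at most $\eta$ | $\lfloor\epsilon/\eta\rfloor$ copies of $\eta$, then the remainder |
| $\langle a\rangle(t)$ | weakly majorized by $a$ | $a$ in decreasing order |

Two facts drive the proof. First, every sequence that fits a budget is weakly majorized by the canonical one. Second, for log-concave noise, weak majorization orders sequences by how much they reveal. Hence, after any step, all possible continuations have a common worst case, and a program gains nothing by choosing among them adaptively.

### 2.1 An aside on the choice of noise

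The second fact cannot be derived from the $(\epsilon,\delta)$-guarantees of the steps alone. Run two randomized responses with parameters $(a,b)$, where $a+b=2$. For $|a-b|\le\epsilon<2$, the least $\delta$ for which the result is $(\epsilon,\delta)$-private is
$$\frac{\mathrm e^2-\mathrm e^{\epsilon}}{(1+\mathrm e^a)(1+\mathrm e^b)}.$$
This is larger for $(1,1)$ than for $(3/2,1/2)$, although the latter pair majorizes the former. Our model must therefore remember which noise is used. Arbitrary private mechanisms can still be imported, at a slightly higher cost (Lemma 4.1).

## 3 The System

Throughout, $\nu$ is an even log-concave probability density on $\mathbb R$, and $Z$ has density $\nu$.

### 3.1 Expressions and types

The *core types* $b$ are the unit type, booleans, naturals, integers, reals, extended reals, $[0,\infty]$, and lists over core types. The *simple types* are
$$\tau::=b\mid\tau\to\tau\mid\mathfrak M[\tau]\mid\mathfrak C[\tau],$$
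where $\mathfrak M$ is the probability monad and $\mathfrak C$ is the partiality monad. A type is *pointed* if it is monadic, or if it is a function type with a pointed result.

Expressions are those of the simply typed $\lambda$-calculus, with the following additions:

- case analysis on booleans, naturals and lists;
- `munit` and `mlet` for $\mathfrak M$, and `cunit` and `clet` for $\mathfrak C$;
- unrestricted recursion `letrec`, at pointed function types;
- structural recursion $\mathtt{letrec}^\downarrow$ on a natural number or a list, at any result type.

The constants include the Borel functions between core types. They also include $\mathtt{noise}$, which maps $x$ to the law of $x+Z$, and coins $\mathtt{flip}_p$, which return true with probability $p$.

The *relational types* are
$$T,U::=b\mid\mathfrak M_{B,\delta}[T]\mid\mathfrak C[T]\mid\Pi(x::T).\,U\mid\{x::T\mid\phi\}.$$
As in HOARe², relational expressions may mention the instances $x_\triangleleft,x_\triangleright$ of the variables in scope. Assertions $\phi$ are built from equalities and inequalities between such expressions, using connectives and typed quantifiers. The indices $B$ and $\delta$ are relational expressions of type $[0,\infty]$. The index $B$ may also mention the parameter $t$, which it binds.

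Erasing refinements and indices gives a simple type, and $T$ is pointed if its erasure is. An environment $\mathcal G$ is a list of bindings $x::T$ and assumptions $\{\phi\}$.

### 3.2 Standard semantics

We interpret simple types as $\omega$-quasi-Borel spaces (Vákár et al. 2019), of which we need the following properties.

Each space carries a partial order with suprema of increasing sequences, or *chains*, and morphisms preserve these suprema. The category is cartesian closed, with pointwise order and suprema on function spaces. It has countable coproducts and a lifting monad $X_\bot$, and a chain-closed subset of a space is a space. Standard Borel spaces with the discrete order are spaces, and so is $I=[0,1]$ with its usual order. Morphisms from a standard Borel space to another, or to $I$, are the Borel maps.

Core types denote standard Borel spaces, and $\mathfrak C$ denotes lifting. A *test* on $X$ is an element of $I^X$. We put
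$$\mathfrak MX=\{m\in I^{(I^X)}\mid m(u+v)=m(u)+m(v)\text{ whenever }u+v\le1\},$$
$$\mathsf{unit}(x)(u)=u(x),\qquad \mathsf{bind}(m,k)(u)=m(\lambda x.\,k(x)(u)).$$
Additivity is preserved by these operations and by suprema of chains. So $\mathfrak M$ is a submonad of the continuation monad, and $\mathfrak MX$ has least element $0$.

For standard Borel $X$, each $m\in\mathfrak MX$ is integration against a subprobability measure. Indeed, $E\mapsto m(1_E)$ is countably additive. By additivity, $m$ agrees with the integral on simple tests with dyadic values, and by continuity it agrees on all tests. Conversely, a probability kernel between standard Borel spaces gives a morphism $X\to\mathfrak MY$, by measurability of parametrized integrals and monotone convergence. This interprets the sampling constants.

Pointed types have least elements, and `letrec` denotes the supremum of the iterates from $\bot$. Structural recursion is defined one summand at a time, and satisfies its unfolding equation.

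### 3.3 Risk functions and budgets

**Definition 3.1 (Risk).** Let $P,Q$ be probability measures with densities $p,q$ for a common measure. For $\alpha,\beta\ge0$, put
$$W_{P,Q}(\alpha,\beta)=\int\min(\alpha p,\beta q)=\min_E\big(\alpha P(E^c)+\beta Q(E)\big).$$

This is the least weighted error of a test between $P$ and $Q$, so a larger risk means more privacy. In particular,
$$P(E)\le \mathrm e^\epsilon Q(E)+\delta\ \text{ for all }E\quad\Longleftrightarrow\quad\delta\ge1-W_{P,Q}(1,\mathrm e^\epsilon).\tag{1}$$
The risk carries the same information as the trade-off function of Dong et al. (2022).

For $c\in\mathbb R^n$, let $N_c$ be the measure with density $n_c(z)=\prod_i\nu(z_i-c_i)$, and write $W_c=W_{N_c,N_0}$. The empty sequence has risk $\min(\alpha,\beta)$. The function $W_c$ is unchanged if we permute the entries of $c$, change their signs, or append zeros. The substitution $z\mapsto c-z$ shows that it is symmetric in $\alpha$ and $\beta$. For a concatenation $(c,d)$, Tonelli's theorem gives
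$$W_{(c,d)}(\alpha,\beta)=\int W_c\big(\alpha n_d(z),\beta n_0(z)\big)\,dz.\tag{2}$$

For a finite nonnegative sequence $c$, let $\sigma_k(c)$ be the sum of its $k$ largest entries, padding with zeros if necessary.

**Lemma 3.1 (Majorization).** Let $c,a$ be finite nonnegative sequences with $\sigma_k(c)\le\sigma_k(a)$ for all $k$. Then $W_c\ge W_a$.

*Proof.* Pad both sequences to a common length $n$ and sort them decreasingly. For $z\in\mathbb R^n$, let $z_1^*\ge\dots\ge z_n^*$ be the sorted absolute values, and put $z^*_{n+1}=0$. Then
$$z\cdot c\le\sum_k z_k^*c_k=\sum_k(z_k^*-z_{k+1}^*)\,\sigma_k(c)\le\sum_kz_k^*a_k .$$
The last sum is $z\cdot a'$ for a signed permutation $a'$ of $a$. By separation, $c$ lies in the convex hull of the signed permutations of $a$.

Fix $\alpha,\beta$. The function $(z,w)\mapsto\min(\alpha n_w(z),\beta n_0(z))$ is a minimum of log-concave functions on $\mathbb R^{2n}$, so it is log-concave. By the theorem of Prékopa (1973), integrating out some variables of a log-concave function leaves a log-concave function. Thus $w\mapsto W_w(\alpha,\beta)$ is log-concave. It takes the value $W_a(\alpha,\beta)$ at every signed permutation of $a$, and hence at least that value on their convex hull. ∎

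**Definition 3.2 (Grades).** A *grade* is a pair $g=(B,\delta)$ of a budget $B:[0,\infty)\to[0,\infty]$ and a number $\delta\in[0,\infty]$. Grades are added and ordered pointwise. We put
$$W_g=(1-\delta)_+\cdot\inf\{W_c\mid c\text{ fits }B\}.$$
If $B$ is finite somewhere, its *canonical sequence* is $a_k=S_k-S_{k-1}$, where
$$S_0=0,\qquad S_k=\inf_{t\ge0}\big(B(t)+kt\big)\quad(k\ge1).$$

The function $W_g$ is symmetric and decreases as $g$ grows. For the zero grade it is $\min(\alpha,\beta)$.

**Lemma 3.2 (Worst case).** For each budget $B$ there are sequences $a^1,a^2,\dots$ that fit $B$ and satisfy $W_{a^n}\to W_{B,0}$ pointwise. If $B$ is finite somewhere, one can take the prefixes $a^n=(a_1,\dots,a_n)$ of its canonical sequence, and the convergence is decreasing.

*Proof.* If $B\equiv\infty$, take the one-element sequence $(n)$. Its risk is at most $(\alpha+\beta)\Pr[Z\ge n/2]$, which tends to $0$.

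Otherwise every $S_k$ is finite. Since $\langle c\rangle(t)=\max_{k\ge0}(\sigma_k(c)-kt)$, we have
$$c\text{ fits }B\quad\Longleftrightarrow\quad\sigma_k(c)\le S_k\text{ for all }k\ge1.\tag{3}$$
The map $k\mapsto\inf_t(B(t)+kt)$ is concave and nondecreasing on $k\ge0$. Both properties survive when its value at $0$ is lowered to $0$. Hence $a_1\ge a_2\ge\dots\ge0$, and $\sigma_k(a^n)=S_{\min(k,n)}$. By (3), $a^n$ fits $B$.

If $c$ fits $B$ and has length at most $n$, then
$$\sigma_k(c)=\sigma_{\min(k,n)}(c)\le S_{\min(k,n)}=\sigma_k(a^n).$$
Lemma 3.1 gives $W_c\ge W_{a^n}$. So $W_{a^n}$ decreases to the infimum. ∎

The three budgets in the table of §2 have $S_k=\epsilon$, $S_k=\min(\epsilon,k\eta)$ and $S_k=\sigma_k(a)$ respectively. In the last case, the infimum is attained when $t$ is the $k$-th largest entry of $a$.

The next lemma lets us pay for one step out of a budget.

**Definition 3.3 (Cost).** Let $P,Q$ have densities $p,q$, let $A$ be an event, and let $c\ge0$ and $\delta\in[0,1]$. The pair $(P,Q)$ *has cost $(c,\delta)$ on $A$* if
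$$\int_A\min(\alpha p,\beta q)\ge(1-\delta)\,W_{(c)}(\alpha,\beta)\qquad\text{for all }\alpha,\beta\ge0.$$

This condition is symmetric in $P$ and $Q$. It is the sense in which a primitive is dominated by a shift of the noise.

**Lemma 3.3 (Spending).** If $(P,Q)$ has cost $(c,\delta)$ on $A$, then for every grade $h$,
$$\int_AW_h(\alpha p,\beta q)\ \ge\ W_{(\langle c\rangle,\delta)+h}(\alpha,\beta).$$

*Proof.* Let $h=(B',\delta')$, and let $d$ fit $B'$. By Tonelli's theorem, the hypothesis and (2),
$$\begin{aligned}\int_AW_d(\alpha p,\beta q)&=\int\Big(\int_A\min\big(\alpha n_d(z)\,p,\ \beta n_0(z)\,q\big)\Big)dz\\&\ge(1-\delta)\,W_{(c,d)}(\alpha,\beta)\\&\ge(1-\delta)\,W_{\langle c\rangle+B',\,0}(\alpha,\beta).\end{aligned}$$
The last step holds because $(c,d)$ fits $\langle c\rangle+B'$.

Now let $d$ run through the sequences of Lemma 3.2 for $B'$. The integrands on the left converge pointwise and are bounded by $\alpha p$. By dominated convergence, we may replace $W_d$ by $W_{B',0}$. Finally, multiply by $(1-\delta')_+$ and use $(1-\delta)(1-\delta')_+\ge(1-\delta-\delta')_+$. ∎

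The passage to the limit is where adaptivity is handled. One family of sequences approaches the worst case for all weights $(\alpha p,\beta q)$ at once.

### 3.4 Refinement typing

For $x,y\in[0,1]$, write
$$x\sqsubseteq_gy\quad\text{if}\quad\alpha(1-x)+\beta y\ge W_g(\alpha,\beta)\text{ for all }\alpha,\beta\ge0.$$
This relation is closed in $[0,1]^2$, contains $(0,0)$, and grows with $g$. For the zero grade it is $x\le y$.

**Definition 3.4 (Lifting).** Let $R\subseteq X\times X$ be any relation. Tests $u,v$ are *$h$-ordered on $R$* if $u(x)\sqsubseteq_hv(y)$ for all $(x,y)\in R$.

Let $\mathcal L^\to_g(R)$ consist of the pairs $(m_1,m_2)\in(\mathfrak MX)^2$ such that, for every grade $h$ and all tests $u,v$ that are $h$-ordered on $R$,
$$m_1(u)\sqsubseteq_{g+h}m_2(v).$$
The *lifting* $\mathcal L_g(R)$ consists of those $(m_1,m_2)\in\mathcal L^\to_g(R)$ for which $(m_2,m_1)\in\mathcal L^\to_g(R^{-1})$.

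This is a graded $\top\top$-lifting in the style of Katsumata (2014) and Sato (2016). It needs no measurability assumption on $R$.

**Lemma 3.4 (Lifting laws).**

1. $\mathcal L_g(R)$ is monotone in $g$ and $R$.
2. If $(x,y)\in R$, then $(\mathsf{unit}\,x,\mathsf{unit}\,y)\in\mathcal L_g(R)$.
3. Suppose $(m_1,m_2)\in\mathcal L_g(R)$, and $(k_1x,k_2y)\in\mathcal L_{g'}(R')$ for all $(x,y)\in R$. Then $(\mathsf{bind}(m_1,k_1),\mathsf{bind}(m_2,k_2))\in\mathcal L_{g+g'}(R')$.
4. $\mathcal L_g(R)$ contains $(0,0)$ and is chain-closed.
5. If probability measures $P,Q$ on a core type have cost $(c,\delta)$ on $A$, then $(P,Q)\in\mathcal L_{\langle c\rangle,\delta}(\{(z,z)\mid z\in A\})$.

*Proof.* By symmetry it suffices to treat $\mathcal L^\to$. Items 1 and 2 hold because $\sqsubseteq_g$ grows with $g$.

For item 3, let $u,v$ be $h$-ordered on $R'$. The tests $x\mapsto k_1(x)(u)$ and $y\mapsto k_2(y)(v)$ are then $(g'+h)$-ordered on $R$. Apply the hypothesis on $(m_1,m_2)$ to them.

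Item 4 holds because suprema are pointwise, and $\sqsubseteq_{g+h}$ is closed and contains $(0,0)$.

For item 5, suppose $u(z)\sqsubseteq_hv(z)$ for all $z\in A$. Then
$$\alpha\Big(1-\int u\,dP\Big)+\beta\int v\,dQ=\int\big(\alpha p\,(1-u)+\beta q\,v\big)\ge\int_AW_h(\alpha p,\beta q),$$
and Lemma 3.3 applies. ∎

**Definition 3.5 (Interpretation).** A valuation $\theta$ assigns a pair of values to each variable. The relation $(\!|T|\!)_\theta$ is defined by induction on $T$.

- $(\!|b|\!)_\theta$ contains all pairs.
- $(\!|\{x::T\mid\phi\}|\!)_\theta$ contains the pairs $d\in(\!|T|\!)_\theta$ such that $\phi$ holds under $\theta[x\mapsto d]$.
- $(\!|\Pi(x::T).U|\!)_\theta$ contains the pairs of morphisms that send each $d\in(\!|T|\!)_\theta$ into $(\!|U|\!)_{\theta[x\mapsto d]}$.
- $(\!|\mathfrak C[T]|\!)_\theta$ is the least chain-closed relation containing $(\!|T|\!)_\theta$ and $(\bot,\bot)$.
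- $(\!|\mathfrak M_{B,\delta}[T]|\!)_\theta=\mathcal L_g((\!|T|\!)_\theta)$, where $g$ is the value of $(B,\delta)$ under $\theta$.

Assertions have their classical meaning. We write $\theta\models\mathcal G$ if $\theta$ satisfies all bindings and assumptions of $\mathcal G$. We write $\mathcal G\models\phi$ if every such $\theta$ satisfies $\phi$.

The closure in the clause for $\mathfrak C[T]$ adds nothing when $T$ is a refined core type or has the form $\mathfrak M_{B,\delta}[U]$.

**Subtyping.** The relation $\mathcal G\vdash T\preceq U$ is reflexive, transitive and closed under the rules below. We display only the additions to $\mathcal G$.

| Rule | Premises | Conclusion |
|---|---|---|
| Sub-Left | | $\{x::T\mid\phi\}\preceq T$ |
| Sub-Right | $T\preceq U$ and $x::T\models\phi$ | $T\preceq\{x::U\mid\phi\}$ |
| Sub-Prod | $T'\preceq T$ and $x::T'\vdash U\preceq U'$ | $\Pi(x::T).U\preceq\Pi(x::T').U'$ |
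| Sub-C | $T\preceq U$ | $\mathfrak C[T]\preceq\mathfrak C[U]$ |
| Sub-M | $T\preceq U$ and $\models(\forall t\ge0.\,B\le B')\wedge\delta\le\delta'$ | $\mathfrak M_{B,\delta}[T]\preceq\mathfrak M_{B',\delta'}[U]$ |

**Typing.** A judgment $\mathcal G\vdash e_1\sim e_2::T$ relates two simply typed expressions. In the next table, $e$ stands for a pair $e_1\sim e_2$, and term formers act on both components. We write $e_\triangleleft$ for $e_1$ with each variable replaced by its left instance, and $e_\triangleright$ similarly for $e_2$. The type in a conclusion must be well formed in $\mathcal G$.

| Rule | Premises | Conclusion |
|---|---|---|
| Var | $x::T$ is in $\mathcal G$ | $x::T$ |
| Const | $T$ is a declared type of $k$ | $k::T$ |
| Abs | $x::T\vdash e::U$ | $\lambda x.e::\Pi(x::T).U$ |
| App | $e::\Pi(x::T).U$ and $e'::T$ | $e\,e'::U[e'/x]$ |
| Sub | $e::T$ and $T\preceq U$ | $e::U$ |
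| UnitC | $e::T$ | $\mathtt{cunit}\ e::\mathfrak C[T]$ |
| BindC | $e::\mathfrak C[T]$ and $x::T\vdash e'::\mathfrak C[U]$ | $\mathtt{clet}\ x=e\ \mathtt{in}\ e'::\mathfrak C[U]$ |
| UnitM | $e::T$ | $\mathtt{munit}\ e::\mathfrak M_g[T]$ |
| BindM | $e::\mathfrak M_g[T]$ and $x::T\vdash e'::\mathfrak M_{g'}[U]$ | $\mathtt{mlet}\ x=e\ \mathtt{in}\ e'::\mathfrak M_{g+g'}[U]$ |
| LetRec | $T$ is pointed and has no outer refinement on any of its successive result types, nor on itself; $f::T\vdash\lambda x.e::T$ | $\mathtt{letrec}\ f\,x=e::T$ |
| LetRecSN | $x::T,\ f::\Pi(y::T_{<x}).U[y/x]\vdash e::U$ | $\mathtt{letrec}^\downarrow f\,x=e::\Pi(x::T).U$ |

Thus the type in LetRec has the form $\Pi(x_1::T_1)\cdots\Pi(x_n::T_n).U$, where $U$ is $\mathfrak M_g[U']$ or $\mathfrak C[U']$, and the $T_i$ and $U'$ are arbitrary. In LetRecSN, $T_{<x}$ is $\{y::T\mid\mathsf{size}(y_\triangleleft)<\mathsf{size}(x_\triangleleft)\}$.

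There are three further rules.

- *Case* relates two case expressions at $T$. It requires that $\mathcal G$ force the two scrutinees to have the same constructor. Each pair of corresponding branches must have type $T$, assuming that both scrutinees match its pattern.
- *ACase* relates a case expression on one side to any expression on the other. Each branch must be related to that expression at $T$, assuming that the scrutinee matches its pattern.
- *Red* replaces either expression by one with the same denotation, such as a reduct.

**Constants.** A Borel function $f$ has the type $\Pi(x::b).\{y::b'\mid y_\triangleleft=f\,x_\triangleleft\wedge y_\triangleright=f\,x_\triangleright\}$, and similarly for several arguments. For any real relational expression $s$, the sampling constants have the types
$$\begin{aligned}\mathtt{noise}&::\Pi(x::\mathbb R).\ \mathfrak M_{\langle|x_\triangleleft+s-x_\triangleright|\rangle,\,0}[\{y::\mathbb R\mid y_\triangleleft+s=y_\triangleright\}],\\ \mathtt{flip}_p&::\mathfrak M_{0,0}[\mathsf{Eq}_{\mathbb B}],\\ \mathtt{flip}_p&::\mathfrak M_{0,p}[\{z::\mathbb B\mid z_\triangleleft=z_\triangleright=\mathtt{false}\}].\end{aligned}$$
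The shift $s$ comes from the Laplace rule of Barthe et al. (2016c). The second type of $\mathtt{flip}_p$ expresses that an event of probability $p$ may be ignored at the price $\delta=p$.

A declaration $k::T$ is *valid* if $([\![k]\!],[\![k]\!])\in(\!|T|\!)_\theta$ for all $\theta$. The declarations of Borel functions are valid by definition, and the others are valid by Lemma 3.4(5). Indeed, two copies of $\mathtt{flip}_p$ have cost $(0,0)$ on the whole space, and cost $(0,p)$ on $\{\mathtt{false}\}$. The laws of $x_\triangleleft+Z$ and $x_\triangleright-s+Z$ have cost $(|x_\triangleleft+s-x_\triangleright|,0)$ on $\mathbb R$. Items 2 and 3 of the lemma then let us add $s$ on the right.

Any further constants with valid declarations may be added.

**Theorem 3.1 (Soundness).** Let $\nu$ be even and log-concave, and let all declarations be valid. If $\mathcal G\vdash e_1\sim e_2::T$ and $\theta\models\mathcal G$, then
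$$([\![e_1]\!]_\theta,[\![e_2]\!]_\theta)\in(\!|T|\!)_\theta,$$
where $e_1$ is evaluated on the left components of $\theta$ and $e_2$ on the right ones.

In particular, let $T=\mathfrak M_{B,\delta}[\{y::b\mid\Psi\}]$, and let $\mu_1,\mu_2$ be the two output measures. Let $u,v$ be tests with $u(y_1)\le v(y_2)$ whenever $\Psi(y_1,y_2)$. Then, with the indices evaluated at $\theta$,
$$\alpha\Big(1-\int u\,d\mu_1\Big)+\beta\int v\,d\mu_2\ \ge\ W_{B,\delta}(\alpha,\beta)=(1-\delta)_+\lim_nW_{a^n}(\alpha,\beta)\tag{4}$$
for all $\alpha,\beta\ge0$, where $a^n$ is as in Lemma 3.2. The same holds with the two runs exchanged.

*Proof.* A routine induction on types shows that interpretation commutes with substitution.

Next, $\mathcal G\vdash T\preceq U$ implies $(\!|T|\!)_\theta\subseteq(\!|U|\!)_\theta$ for $\theta\models\mathcal G$, by induction on the subtyping derivation. Sub-M is Lemma 3.4(1). Sub-C holds because chain closure is monotone. The remaining rules follow directly from Definition 3.5.

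We now use induction on the typing derivation, for all $\theta$ at once. Var, Const, Abs, App, Sub and Red follow from the definitions and the two facts above.

*Case and ACase.* Under $\theta$, each scrutinee has a definite value, which selects a branch. Extend $\theta$ with the components of that value, choosing arbitrary values on the unused side in ACase. The extension satisfies the environment of the premise for that branch, and the case expression has the denotation of the branch.

*UnitM and BindM.* These are items 2 and 3 of Lemma 3.4. In BindM, neither $g'$ nor $U$ mentions $x$. The induction hypothesis at $\theta[x\mapsto d]$, for each $d\in(\!|T|\!)_\theta$, is therefore the hypothesis on $k_1,k_2$ that item 3 requires.

*BindC.* Let $k_1,k_2$ be the strict extensions of the two continuations. They are continuous, so the set
$$\{(d_1,d_2)\mid(k_1d_1,k_2d_2)\in(\!|\mathfrak C[U]|\!)_\theta\}$$
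is chain-closed. It contains $(\bot,\bot)$, and it contains $(\!|T|\!)_\theta$ by the induction hypothesis. Hence it contains $(\!|\mathfrak C[T]|\!)_\theta$.

*LetRec.* The relation $(\!|T|\!)_\theta$ contains $(\bot,\bot)$ and is chain-closed. This holds for $\mathfrak C$ by definition and for $\mathfrak M$ by Lemma 3.4(4), and it passes pointwise through $\Pi$. By the induction hypothesis, the two functionals that define the recursion preserve this relation. So their $n$-th iterates from $\bot$ are related for every $n$, and so are the suprema.

*LetRecSN.* Let $f_1,f_2$ be the two denotations. We show that they send each $d=(d_1,d_2)\in(\!|T|\!)_\theta$ into $(\!|U|\!)_{\theta[x\mapsto d]}$, by an inner induction on the size of $d_1$. The inner hypothesis says that $\theta[x\mapsto d,\,f\mapsto(f_1,f_2)]$ satisfies the environment of the premise. The outer hypothesis and the unfolding equation give the claim.

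Finally, the tests in (4) are $0$-ordered on $\Psi$. So (4) is Definition 3.4 with $h=0$, combined with Lemma 3.2. ∎

**Corollary 3.1 (Differential privacy).** Suppose $\vdash e::\Pi(x::T).\,\mathfrak M_{B,\delta}[\mathsf{Eq}_b]$. For two inputs related by $T$, let $P,Q$ be the output distributions, with divergence counted as an observable outcome $\bot$. Then $W_{P,Q}\ge W_{B,\delta}$, where the indices are evaluated at these inputs.

*Proof.* We must show that $\alpha P(E^c)+\beta Q(E)\ge W_{B,\delta}(\alpha,\beta)$ for each event $E$. If $\bot\notin E$, use (4) with $u=v=1_E$. If $\bot\in E$, use the exchanged form of (4) with the test $1_{E^c}$ and the weights $(\beta,\alpha)$, and then the symmetry of $W_{B,\delta}$. ∎

## 4 Embedding HOARe²

In this section $\nu(z)=\frac12\mathrm e^{-|z|}$. For $0\le\epsilon\le c$, the functions $n_c$ and $\mathrm e^\epsilon n_0$ cross at $(c+\epsilon)/2$. Integrating on each side gives
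$$W_{(c)}(1,\mathrm e^\epsilon)=\mathrm e^{(\epsilon-c)/2}.\tag{5}$$

### 4.1 Private primitives

The mechanism $\mathtt{lap}_\kappa\,x$ returns $x+Z/\kappa$. The mechanism $\mathtt{expmech}_\kappa$ picks $y$ from a finite range, with probability proportional to $\exp(\kappa\,\mathit{score}(y)/2)$.

**Lemma 4.1.** The following declarations are valid.

1. With $d=|x_\triangleleft-x_\triangleright|$, the call $\mathtt{lap}_\kappa\,x$ has type $\mathfrak M_{\langle\kappa d\rangle,0}[\mathsf{Eq}_{\mathbb R}]$. For $0<\rho\le1$, it also has the accuracy type
$$\mathfrak M_{\langle\kappa d\rangle,\rho}\big[\{y::\mathbb R\mid y_\triangleleft=y_\triangleright\wedge|x_\triangleleft-y_\triangleleft|<d+\kappa^{-1}\ln(2/\rho)\}\big].$$
2. If the scores in the two runs differ pointwise by at most $s$, then $\mathtt{expmech}_\kappa$ has result type $\mathfrak M_{\langle\kappa s\rangle,0}[\mathsf{Eq}_b]$.
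3. Let a probability kernel between core types be $(\epsilon,\delta)$-private in both directions on adjacent inputs, with $\delta\le1$. On such inputs it has result type $\mathfrak M_{\langle c\rangle,\delta}[\mathsf{Eq}_b]$, where
$$c=2\ln\frac{1+\mathrm e^\epsilon}{2}\le\epsilon+\frac{\epsilon^2}4.$$

*Proof.* In each case we check Definition 3.3 and apply Lemma 3.4(5).

(1) By scaling, the two laws have risk $W_{(\kappa d)}$. For the accuracy type, put $r=\kappa^{-1}\ln(2/\rho)$. The event in the refinement contains every point at distance less than $r$ from the interval between $x_\triangleleft$ and $x_\triangleright$. On each of the two half-lines outside that interval, $\min(\alpha p,\beta q)$ decays exponentially at rate $\kappa$. So restricting to the event removes at most the fraction $\mathrm e^{-\kappa r}=\rho/2$ of the integral.

(2) Put $c=\kappa s$. The normalizing constants cancel in cross-ratios, so $P(y)Q(y')\le \mathrm e^cP(y')Q(y)$ for all $y,y'$. This is the bounded-range property of Durfee and Rogers (2019). For a nonempty proper subset $E$ of the range, summing over $y\in E$ and $y'\notin E$ gives
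$$\operatorname{logit}P(E)\le\operatorname{logit}Q(E)+c.$$
Let $\Lambda$ be the distribution function of $Z$. Since $\Lambda'=\min(\Lambda,1-\Lambda)$, the derivative of $\operatorname{logit}\Lambda$ is at least $1$. Choosing $r$ with $Q(E)=\Lambda(r)$, we get $P(E)\le\Lambda(r+c)$.

The half-line $H=(-r,\infty)$ has $N_0(H)=\Lambda(r)$ and $N_c(H)=\Lambda(r+c)$. Therefore
$$\alpha P(E^c)+\beta Q(E)\ge\alpha N_c(H^c)+\beta N_0(H)\ge W_{(c)}(\alpha,\beta).$$
For the empty and the full event, the left side is $\alpha$ or $\beta$, and the bound is immediate.

(3) For an event $E$, put $w=P(E^c)$ and $y=Q(E)$. Privacy gives $w+\mathrm e^\epsilon y\ge1-\delta$ and $\mathrm e^\epsilon w+y\ge1-\delta$. Put $m=1/(1+\mathrm e^\epsilon)$. The region that these constraints cut out of the nonnegative quadrant has its vertices among $1-\delta$ times $(1,0)$, $(0,1)$ and $(m,m)$. Hence
$$\alpha w+\beta y\ge(1-\delta)\min\big(\alpha,\ \beta,\ m(\alpha+\beta)\big).$$
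Our choice of $c$ makes $m=\frac12\mathrm e^{-c/2}$. The events $\emptyset$, $\mathbb R$ and $(c/2,\infty)$ then show that this minimum is at least $W_{(c)}(\alpha,\beta)$. Finally, $c=\epsilon+2\ln\cosh(\epsilon/2)\le\epsilon+\epsilon^2/4$. ∎

### 4.2 Derivations with real indices

By a *HOARe² derivation* we mean a derivation in which $t$ does not occur, and whose sampling constants are coins, $\mathtt{lap}$ and $\mathtt{expmech}$. The last two carry the indices $\kappa d$ and $\kappa s$ assigned to them by Barthe et al. (2015). This is their system of rules, extended with probabilistic recursion and the second type for coins, with three qualifications.

First, we have repaired two premises that can hold vacuously. Their LetRecSN gives $f$ its full type inside the body. If that type is empty, every side condition in the body is true, so a guard that only checks termination does not suffice. Similarly, their Sub-M compares the indices under an additional binding $x::T$, which is vacuous when $T$ is empty.

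Second, side conditions are read in the model of §3. This does not affect those that follow from first-order facts about core values and functions on them.

Third, we omit two devices that their applications use outside the displayed rules. The conversion of an assertion about $\epsilon$-distance into a monadic type is replaced by Lemma 4.1(3). The expectation constant is replaced by Corollary 6.1.

We call a derivation *plain* if it meets two conditions. No assertion mentions $\mathfrak M$. Moreover, each side condition stays true when the variables whose types contain $\mathfrak M$ range over all pairs of their simple types.

We call a derivation *$\eta$-bounded*, for $\eta>0$, if it uses $\mathtt{lap}$ and $\mathtt{expmech}$ only at types whose domain refinements force $\kappa d\le\eta$ and $\kappa s\le\eta$.

**Theorem 4.1 (Real indices).** Suppose that $\vdash e::\{x::\tau\mid\Phi\}\to\mathfrak M_{\epsilon,\delta}[\mathsf{Eq}_b]$ has a HOARe² derivation, with $\epsilon<\infty$ and $\delta\le1$. Let $P,Q$ be the outputs on adjacent inputs.

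1. We have $W_{P,Q}\ge(1-\delta)W_{(\epsilon)}$. Hence, for every $\epsilon'\in[0,\epsilon]$, the program is
$$\big(\epsilon',\ 1-(1-\delta)\,\mathrm e^{(\epsilon'-\epsilon)/2}\big)\text{-differentially private}.$$
2. Suppose the derivation is plain and $\eta$-bounded. Write $\epsilon=m\eta+r$ with $m\in\mathbb N$ and $0\le r<\eta$. Then $W_{P,Q}\ge(1-\delta)W_{(\eta,\dots,\eta,r)}$, where $\eta$ occurs $m$ times.

The privacy corollary of Barthe et al. is the endpoint $\epsilon'=\epsilon$ of item 1.

*Proof.* (1) Since $(c-t)_+\le c$, the declarations with real indices are valid by Lemma 4.1 and Sub-M. The constant budget $\epsilon$ has canonical sequence $(\epsilon)$. Apply Corollary 3.1, followed by (1) and (5).

(2) Put $w(t)=(1-t/\eta)_+$. Multiply the first index of every monadic type in the derivation by $w(t)$, with $0\cdot\infty=0$. This preserves sums and inequalities of indices. By plainness, the side conditions remain true. So every rule instance stays correct, after we insert Sub-M to distribute $w$ over sums.

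For $c\le\eta$ we have $(c-t)_+\le c\,w(t)$, so the new declarations are valid. The final budget is $\epsilon w$, whose canonical sequence is $(\eta,\dots,\eta,r)$. Apply Corollary 3.1. ∎

The exact bound has a convenient relaxation, obtained by the argument behind advanced composition (Dwork et al. 2010).

**Corollary 4.1.** In Corollary 3.1, take Laplace noise and closed indices. Suppose that the canonical sequence satisfies $\sum_ka_k^2\le V$, with $0<V<\infty$. Then for every $\rho\in(0,1)$, the program is
$$\big(V/2+\sqrt{2V\ln(1/\rho)},\ \delta+\rho\big)\text{-differentially private}.$$
In Theorem 4.1(2) with $\epsilon>0$, one may take $V=\eta\epsilon$.

*Proof.* Under $N_{a^n}$, the log-likelihood ratio $L=\ln(n_{a^n}/n_0)$ is a sum of independent terms. The $k$-th lies in $[-a_k,a_k]$ and has mean $a_k-1+\mathrm e^{-a_k}\le a_k^2/2$. Let $\epsilon'$ be the first parameter in the statement. Hoeffding's inequality gives
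$$1-W_{a^n}(1,\mathrm e^{\epsilon'})\le\Pr[L>\epsilon']\le\rho.$$
Let $n\to\infty$ and use (1). ∎

With $V=0.01$ and $\rho=10^{-6}$, we obtain the figures quoted in the introduction.

## 5 Optimality

We return to an arbitrary even log-concave $\nu$. For closed indices $B$ and $\delta\le1$, put
$$\mathsf{Priv}_{B,\delta}(b)=\{x::\mathbb R\mid|x_\triangleleft-x_\triangleright|\le1\}\to\mathfrak M_{B,\delta}[\mathsf{Eq}_b].$$
A closed program of this type *realizes* the pair formed by its outputs on the inputs $1$ and $0$.

**Theorem 5.1 (Optimality).**

1. For each $c$ that fits $B$, a first-order program without recursion, of type $\mathsf{Priv}_{B,\delta}(\mathbb R\ \mathtt{list})$, realizes a pair with risk exactly $(1-\delta)W_c$. Hence $W_{B,\delta}$ is the pointwise infimum of the risks realized at this type.
2. Suppose that $B$ has a canonical sequence with finitely many nonzero terms. Then a pair $(P,Q)$ of probability measures on $b$ is realized at $\mathsf{Priv}_{B,\delta}(b)$ if and only if $W_{P,Q}\ge W_{B,\delta}$.

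*Proof.* (1) For $c=(c_1,\dots,c_n)$, let $e_c$ be the following program.

```
fun x ->
  mlet z = flip_δ in
  if z then munit [x; ...; x]        (* n+1 copies *)
  else mlet y1 = noise (c1 * x) in
       ...
       mlet yn = noise (cn * x) in
       munit [y1; ...; yn]
```

Give the coin its second type. The environment of the first branch is then unsatisfiable, so that branch has the required type by Sub-Right and UnitM. The second branch has budget $\sum_i\langle c_i|x_\triangleleft-x_\triangleright|\rangle\le\langle c\rangle\le B$. So $e_c$ has the stated type.

On the inputs $1$ and $0$, the first branch puts mass $\delta$ on two different lists of length $n+1$. This contributes nothing to the risk. The second branch contributes $(1-\delta)N_c$ and $(1-\delta)N_0$ on lists of length $n$. Thus the risk is $(1-\delta)W_c$. The claim about the infimum follows from Definition 3.2 and Corollary 3.1.

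(2) Necessity is Corollary 3.1. For sufficiency, let $a$ list the nonzero canonical terms. By item 1 and Lemma 3.2, $e_a$ realizes a pair $(P_0,Q_0)$ with risk $W_{B,\delta}$.

We use Blackwell's theorem for pairs of probability measures on standard Borel spaces (Blackwell 1953; Torgersen 1991). It says that if $W_{P,Q}\ge W_{P_0,Q_0}$, then some Markov kernel $K$ sends $P_0$ to $P$ and $Q_0$ to $Q$. Since $Z$ has no atoms, there is a Borel function $h$ such that $h(y,Z)$ has law $K(y)$ for every $y$ (Kallenberg 2002, Lemma 3.22). The program

```
fun x -> mlet y = e_a x in mlet z = noise 0 in munit (h y z)
```

realizes $(P,Q)$. Its additional sample costs nothing, so it has the required type. ∎

Both bounds of Theorem 4.1 are therefore attained. Take $e_c$ with $\mathtt{lap}_1$ as the noise, and with $c=(\epsilon)$ or $c=(\eta,\dots,\eta,r)$. Its derivation with real indices is plain, and in the second case it is $\eta$-bounded. The second type of the coin is needed only when $\delta>0$.

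The cost in Lemma 4.1(3) is also the least possible. Randomized response with parameter $\epsilon$ has $W(1,1)=2/(1+\mathrm e^\epsilon)$. By Corollary 3.1 and (5), any implementation typed with grade $(\langle c\rangle,0)$ or $(c,0)$ must satisfy $2/(1+\mathrm e^\epsilon)\ge\mathrm e^{-c/2}$.

Finally, the comparison of budgets in Sub-M cannot be relaxed in a system that is meant to serve every noise distribution.

**Proposition 5.1.** For finite nonnegative sequences $c$ and $a$, we have $\langle c\rangle\le\langle a\rangle$ if and only if $W_c\ge W_a$ for every even log-concave $\nu$.

*Proof.* The forward direction follows from (3) and Lemma 3.1.

For the converse, fix $t\ge0$. For $\lambda\ge1$, consider the even log-concave density
$$\nu_\lambda(z)=(t+1/\lambda)^{-1}\exp\big(-\lambda(2|z|-t)_+\big).$$
Let $n$ be the length of $c$. Put $F(z)=\sum_i(2|z_i|-t)_+$ and $H(z)=\max(F(c-z),F(z))$. For the noise $\nu_\lambda$,
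$$W_c(1,1)=(t+1/\lambda)^{-n}\int\mathrm e^{-\lambda H(z)}\,dz.$$
By convexity, $H(z)\ge F(c/2)=\langle c\rangle(t)$, with equality at $z=c/2$. The function $\mathrm e^{-H}$ is bounded, continuous and integrable, so its $L^\lambda$-norm tends to its maximum. Hence
$$W_c(1,1)^{1/\lambda}\to\mathrm e^{-\langle c\rangle(t)}\qquad(\lambda\to\infty).$$
The same holds for $a$. So $W_c\ge W_a$ for all $\nu_\lambda$ implies $\langle c\rangle(t)\le\langle a\rangle(t)$. ∎

## 6 Differential Privacy and Mechanism Design

### 6.1 Private counters

The binary mechanism of Chan et al. (2011) takes a list of length $2^n$. It recurses on the two halves, and releases the sum of the whole list through $\mathtt{lap}_\kappa$. For inputs at $\ell_1$-distance $D$, Barthe et al. (2015) derive the index $(n+1)\kappa D$.

We use the budget $(n+1)\langle\kappa D\rangle$ instead. The base case is the type of $\mathtt{lap}_\kappa$. In the recursive case, let the halves be at distances $D_1$ and $D_2$, so that $D=D_1+D_2$. The obligation is
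$$n(\kappa D_1-t)_++n(\kappa D_2-t)_++(\kappa D-t)_+\le(n+1)(\kappa D-t)_+ .$$
It holds because $x\mapsto(x-t)_+$ is superadditive on $[0,\infty)$.

The counter is therefore at least as private as $n+1$ independent Laplace mechanisms of cost $\kappa D$. This is its exact worst case. When the inputs differ in a single entry, exactly $n+1$ of the released sums move, each by $D$.

### 6.2 Adaptive analysts

Fix a finite sequence $a$. In the next program, an analyst chooses each query, its sensitivity, and the time to stop, all from the history `h`. The function `fits` tests whether a sequence fits $\langle a\rangle$, using (3).

```
letrec run h cs =
  let c = cost h in
  if stop h || not (fits (c :: cs)) then munit h
  else mlet y = noise (query h db) in
       run (y :: h) (c :: cs)
```

Assume that `cost` and `stop` agree in the two runs. Assume also that, on equal histories, the answers of `query` differ by at most `cost h`. On arguments that agree in both runs and satisfy `fits cs`, we give `run` the result type
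$$\mathfrak M_{\langle a\rangle-\langle\mathit{cs}\rangle,\,0}[\mathsf{Eq}_{\mathbb R\,\mathtt{list}}].$$
Under LetRec, the obligation on budgets reduces to the identity
$$\langle c\rangle+\big(\langle a\rangle-\langle c::\mathit{cs}\rangle\big)=\langle a\rangle-\langle\mathit{cs}\rangle.$$
So `run [] []` has risk at least $W_a$. The analyst may ask any number of queries, and need not terminate. Its view is still no more revealing than the fixed release with sensitivities $a$.

### 6.3 Approximate equilibria

An incentive proof relates an agent's payoff under truthful play, in the left run, to its payoff after a deviation, in the right run.

**Corollary 6.1.** Suppose $\vdash e_1\sim e_2::\mathfrak M_{B,\delta}[\{y::\mathbb R\mid y_\triangleleft\ge y_\triangleright-\gamma\}]$, with $\gamma\ge0$. Suppose that payoffs lie in $[0,1]$ and that divergence pays $0$. Then the deviation gains at most
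$$\gamma+1-W_{B,\delta}(1,1)$$
in expectation. For Laplace noise with $\sum_ka_k^2\le V$, the gain is at most $\gamma+\delta+\sqrt V/2$.

*Proof.* Let $\chi$ clamp a real number to $[0,1]$. On the relation, $\chi(y_\triangleright-\gamma)\le\chi(y_\triangleleft)$. The exchanged form of (4), with $\alpha=\beta=1$, gives
$$\int\chi(y-\gamma)\,d\mu_2-\int y\,d\mu_1\le1-W_{B,\delta}(1,1).$$
The first integral is at least $\int y\,d\mu_2-\gamma$.

For the last claim, $1-W_{a^n}(1,1)$ is the total variation distance between $N_{a^n}$ and $N_0$. Their relative entropy is at most $V/2$, by the proof of Corollary 4.1. Apply Pinsker's inequality and let $n\to\infty$. ∎

### 6.4 Discrete noise

Implementations often use the discrete Laplace distribution $\nu(k)=Cr^{|k|}$ on $\mathbb Z$, where $0<r<1$ and $C=(1-r)/(1+r)$. Prékopa's theorem does not apply to it, so we give a separate argument.

In this subsection, costs, shifts and the arguments of `noise` are integers. The parameter $t$ ranges over $\mathbb N$, and $S_k=\min_t(\lfloor B(t)\rfloor+kt)$ for $k\ge1$.

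**Theorem 6.1.** With these conventions, Theorem 3.1, Corollary 3.1 and Theorem 5.1(1) hold for discrete Laplace noise. In the last of these, $\mathbb Z$ replaces $\mathbb R$.

*Proof.* Only Lemma 3.1 needs a new proof. The other arguments apply with sums in place of integrals over the noise.

Suppose that $\sigma_k(c)\le\sigma_k(a)$ for all $k$. Delete the zeros of $c$, and append ones until its total equals that of $a$. By (2), this does not increase $W_c$. It also preserves the inequalities, because $\sigma_k(a)$ grows by at least one at each step until it reaches the total.

Now $a$ dominates $c$ as an integer partition. So $a$ is reached from $c$ by moves that replace two entries $(i,j)$, with $i\ge j\ge1$, by $(i+1,j-1)$ (Marshall et al. 2011, §5.D). By (2), it suffices to prove that $W_{(i,j)}\ge W_{(i+1,j-1)}$.

For a shift $i$, clamp the observation to $\{0,\dots,i\}$. This merges only points with equal likelihood ratio, so it preserves risks. The value $l$ then has probability $Cw_i(l)r^l$ under $N_0$, and $Cw_i(l)r^{i-l}$ under $N_i$. For $i\ge1$, the weight $w_i(l)$ is $1/(1-r)$ at the two endpoints and $1$ between them. For $i=0$, it is $1/C$. In all cases,
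$$f_i(z):=\sum_lw_i(l)z^l=\frac{(1-rz)-(z-r)z^i}{(1-r)(1-z)}.$$

Put $K(l)=\min(\alpha r^{i+j-l},\beta r^l)$. Then
$$W_{(i,j)}(\alpha,\beta)=C^2\sum_lK(l)\,[z^l](f_if_j),$$
and the same formula, with the same $K$, holds for $(i+1,j-1)$. Expanding the closed form gives
$$f_if_j-f_{i+1}f_{j-1}=\frac{(1-rz)(z-r)}{(1-r)^2}\,\big(z^{j-1}+\dots+z^{i-1}\big).$$
Therefore
$$W_{(i,j)}-W_{(i+1,j-1)}=\frac{C^2}{(1-r)^2}\sum_{l=j}^{i}\Big((1+r^2)K(l)-rK(l-1)-rK(l+1)\Big).$$
Each summand vanishes if $K$ is replaced by a multiple of $r^l$ or of $r^{-l}$. Since $K$ is the minimum of two such functions, it agrees with one of them at $l$ and is no larger than that function at $l\pm1$. So each summand is nonnegative. ∎

## 7 Related Work

Our results draw on program verification, on the theory of composition, and on classical inequalities. We describe the closest work in each area.

**Verification of differential privacy.** The syntax and the rules of §3 are essentially those of Barthe et al. (2015). PrivInfer extends that system to $f$-divergences (Barthe et al. 2016a). Advanced composition is available in an extension of apRHL (Barthe et al. 2016b). Rényi and concentrated privacy are supported by span liftings (Sato et al. 2019) and by Duet (Near et al. 2019). Adaptive Fuzz enforces privacy filters at run time (Winograd-Cort et al. 2017). Higher-order logics for $(\epsilon,\delta)$-privacy include those of Aguirre et al. (2021) and Haselwarter et al. (2026), both of which handle mutable state, as we do not. To our knowledge, none of these works determines the exact privacy curve that a derivation over Laplace noise implies.

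The logic eRHL (Avanzini et al. 2025) is exact in a different sense. It is complete for the privacy of almost surely terminating imperative programs, using real-valued assertions. Our refinements remain Boolean, and the obligations on budgets do not mention probabilities.

**Liftings.** Defining a lifting by quantifying over continuations is a known technique (Katsumata 2014; Sato 2016; Sato and Katsumata 2023), and it accounts for items 1–3 of Lemma 3.4. Our contribution is the choice of grades and of the relation $\sqsubseteq_g$, for which the sampling rule is sound and the conclusion is optimal.

For Laplace noise and a constant budget $\epsilon$, inequality (4) implies $\mu_1(E)\le\mathrm e^\epsilon\mu_2(E')+\delta$ whenever $E'$ contains the $\Psi$-image of $E$. This is Sato's witness-free lifting. For discrete distributions, it is equivalent to the existence of an approximate coupling (Barthe et al. 2017).

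**Adaptive composition.** Rogers et al. (2016) introduced privacy filters for adaptively chosen costs. Filters are known for Rényi privacy (Feldman and Zrnic 2021), at the rates of advanced composition (Whitehouse et al. 2023), and exactly for Gaussian privacy (Smith and Thakurta 2022; Koskela et al. 2023). For Gaussian noise, the last of these accepts more cost sequences than a budget with the same guarantee does.

Regehr et al. (2026) and Tran et al. (2026) show that exact accounting along each path is valid for all target curves essentially only when the composed curves are totally ordered. We avoid this obstruction because majorization is a stricter acceptance test than comparison of curves. Lemma 3.3 is a residue inequality in the sense of Regehr et al., and §6.2 can be read as a residue filter. The additional content here is an explicit additive family of residues, whose bound is tight for every even log-concave noise.

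**Majorization and log-concave noise.** Deducing Schur-concavity from symmetry and log-concavity is a classical method, and so is the description of weak majorization by the functions $(x-t)_+$; see Marshall et al. (2011). Awan and Dong (2022) study log-concave noise through trade-off functions. In the non-adaptive setting, Schuchardt et al. (2024) reduce multivariate Laplace mixtures to one-dimensional dominating pairs. Mohammady et al. (2026) apply majorization to moment bounds for Laplace noise. Our theorem concerns the entire risk function of adaptive higher-order programs.

## 8 Future Directions

We have not implemented the system. The new obligations involve the operation $(\cdot)_+$ and one additional quantified real, so an extension of the HOARe² type-checker seems within reach.

Two mathematical questions remain. The first is whether the pointwise-equality rule used for the sparse vector technique (Barthe et al. 2016c) has a counterpart for budgets. At present, such mechanisms can be imported through Lemma 4.1(3). The second is to find additive indices with an optimal interpretation for primitives that are not shifts of one density, such as the subsampled Gaussian mechanism.
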